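# A Sharp Depth Threshold for Markov Tree Generation of Ballots in Spatial Elections with Random Candidates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doucette and Cohen proposed completing truncated ballots with a $k$th-order Markov tree, on the grounds that a ranking is a trajectory through a low-dimensional space. We determine how deep such a tree must be. Let $m$ candidates be drawn independently from a density bounded above and below on a convex body in $\mathbb R^d$, $d\ge2$, and let voters in the body rank them by distance. The tree is trained by counting windows in all but the last $1/\log m$ fraction of each ballot, and is run as a Markov chain from a random voter's top $k$ choices.

For fixed $k\ge 2d+1$, with high probability and for all electorates simultaneously, every candidate that the chain emits is within $o(m)$ places of its true position. Sorting by the chain's expected scores gives a complete ranking with vanishing expected normalized Kendall error. For each $k\le 2d$, with probability bounded away from zero, the chain fails on some electorate. If the electorate is fixed before the candidates are drawn, order $d+2$ suffices and order $d$ does not. The original self-avoiding procedure, including greedy completion, is consistent at polylogarithmic depth.

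## 1. INTRODUCTION

A society of agents choosing among many alternatives can seldom obtain a complete ranking from each member. Most agents name a few favourites and stop. One response is *imputation*: learn a model from the available ballots, use it to fill in the rest, and apply an ordinary voting rule [5].

Doucette and Cohen [4] proposed a Markov tree for this purpose. It predicts each entry of a ballot from the $k$ entries before it, and it is learned from contiguous fragments of ballots. Their motivation was geometric: when alternatives lie in a small feature space, a few consecutive entries should reveal where a ranking is heading. They supported this with a planar simulation. Their theorems, however, concern data generated by a Markov tree, a Mallows model or a random utility model, and they left the choice of depth to future work.

It is not clear that any fixed depth can work for spatial preferences. The tree forgets whose ballot it is completing, and at each step it may continue as any voter who has the same last $k$ entries. Even if these voters are within distance $1/m$ of one another, $m$ substitutions could carry the tree across the whole space. The tree can also skip or repeat candidates.

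In this work, we show that for random candidates in dimension $d\ge2$, the depth required depends only on $d$. The precise model is in Section 3.1.

- The chain defined by the tree tracks its voters in **every** electorate if and only if $k\ge2d+1$ (Theorems 2 and 3). At that depth it also yields accurate complete rankings.
- For electorates chosen independently of the candidates, the least sufficient order is $d+1$ or $d+2$. We do not determine which.
- For arbitrary electorates, spatial or not, the error is bounded in terms of a statistic of the training rankings (Theorem 1).

Thus anonymous, unlinked fragments of $2d+2$ consecutive names suffice to extend a typical voter's first few choices to an almost correct ranking. No coordinates are observed or estimated.

At fixed depth we run the chain without the self-avoidance restriction of [4], and obtain a valid ranking by sorting. Theorem 4 treats the restricted procedure at polylogarithmic depth. Our lower bounds concern the chain trained by counting, and do not cover every possible use of the counts.

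## 2. BACKGROUND

The closest recent work is the autocomplete model of Duchin and Tapp [6], a first-order chain on candidates with a stop symbol. They find experimentally that it completes real ballots well. They also identify its stationary distribution, which is the first-order form of the occupation identity used below. Seshadri, Ragain and Ugander [14] give estimation guarantees for another sequential ranking model, with data drawn from that model. We know of no earlier consistency theorem for Markov completion of spatial ballots.

For general sequences, Sharan, Kakade, Liang and Valiant [15] show that an order-$k$ predictor has average Kullback–Leibler error at most $I/k$, where $I$ is the mutual information between past and future. Park and Tu [12] extend this to continuous states, with $H$-step bounds that scale as $H/k$. Generic spatial candidates admit $\Theta(m^{2d})$ rankings [9], so this approach calls for a context that grows with $m$, even for one step. We control about $m$ generated steps with a fixed context.

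The number $2d+1$ also appears in Takens' delay embedding theorem [16], and it is roughly halved in the probabilistic version [1]. Our thresholds are analogous. Those theorems, however, concern exact real-valued observations, and they do not address error accumulated during generation.

Our drift estimate adapts the forward–backward martingale decomposition of Lyons and Zheng [10], which Naor, Peres, Schramm and Sheffield [11] applied in smooth normed spaces. Gao's quantum union bound [8] is a related estimate for products of projections. We also use the disjointness argument of Erdős and Tetali [7].

## 3. MODEL

Consecutive candidates on a spatial ballot lie almost on a sphere centred at the voter. If two distant voters share such a run, the run lies near two spheres, and hence near a hyperplane. We will count how often this happens, and show that the many small confusions between nearby voters cancel.

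### 3.1 Formal Description of the Model

Let $C$ be a set of $m$ candidates. A ranking is a list $\sigma=(\sigma_1,\dots,\sigma_m)$, best first, and $\mathrm{pos}_\sigma(c)$ is the position of $c$. An *electorate* is a probability distribution $\nu$ over rankings. A finite profile is represented by its empirical distribution.

Fix an order $k$ and a horizon $h$, with $1\le k<h\le m$. A *site* is a pair $\omega=(\sigma,j)$ with $k\le j\le h$ and *weight* $\pi(\omega)=\nu(\sigma)>0$. Its *window* is the ordered tuple $(\sigma_{j-k+1},\dots,\sigma_j)$. Sites at different positions may share a window. Let $\pi(W)$ be the total weight of the sites with window $W$.

**The tree.** In context $W$, the tree emits $c$ with probability
$$\pi\{(\sigma,j)\text{ with window }W:\ j<h,\ \sigma_{j+1}=c\}\,/\,\pi(W),$$
and stops with the remaining probability. This is the unsmoothed sliding-window estimate of [4], with a stop symbol.

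**The walk.** Draw $\sigma\sim\nu$, and let $p=(c_1,\dots,c_k)$ be its top $k$ candidates. Running the tree from $p$ gives a *walk* $c_1,\dots,c_\tau$, whose *deviation* is
$$\mathrm{dev}=\frac1m\max\Big(|\tau-h|,\ \max_{t\le\tau}|\mathrm{pos}_\sigma(c_t)-t|\Big).$$

**The completion.** Define the expected Borda score
$$b(c\mid p)=\mathbb E\Big[\sum_{t\le\tau}(m-t)^+\,\mathbf 1[c_t=c]\ \Big|\ p\Big].$$
It is computed by propagating the chain for $m$ steps. The *completion* $\hat\sigma$ begins with $p$ and lists the other candidates by decreasing score. Its error is
$$\mathrm{err}=m^{-2}\sum_c|\mathrm{pos}_{\hat\sigma}(c)-\mathrm{pos}_\sigma(c)|.$$
The Kendall distance between $\hat\sigma$ and $\sigma$ is at most $m^2\,\mathrm{err}$ [3].

**Ambiguity.** For $\omega=(\sigma,j)$, let $D(\omega)\in\mathbb R^C$ have coordinates $D_c(\omega)=j-\mathrm{pos}_\sigma(c)$. Let $\omega'$ be a random site with the same window, chosen in proportion to weight. Put
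$$\Delta=\|D(\omega)-D(\omega')\|_\infty\le2m,\qquad T=\lceil m^{1/4}\rceil,\qquad \psi(z)=\min(z,z^2/T).$$
The *ambiguity* of the electorate is
$$A=\frac1m\sum_\omega\pi(\omega)\,\mathbb E\,\psi(\Delta).$$

**The spatial model.** Fix $d\ge2$ and a convex body $K\subset\mathbb R^d$ of diameter at most 1. Fix a distribution $\mu$ on $K$ whose density lies between two positive constants. The candidates are independent samples from $\mu$. A voter is a point $x\in K$ who ranks by increasing distance, breaking ties in a fixed order.

An electorate is now a distribution $\nu$ on $K$. A site is given a location by sampling from $\nu$ conditionally on its ranking. We take $h=\lfloor m-m/\log m\rfloor$ and let $m\to\infty$.

### 3.2 Convergence Rates and Consistency

The first result assumes no geometry.

**THEOREM 1.** *For every electorate and all $1\le k<h\le m$, with absolute implied constants,*
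$$\mathbb E\,\mathrm{dev}^2=O(A\log m),\qquad \mathbb E\,\mathrm{err}=O\Big(\sqrt{A\log m}+m^{-1/4}\sqrt{k\log m}+1-\frac hm\Big).$$

The proof views the walk as following a hidden voter who is resampled at each step. The total effect of resampling is a difference of two martingales, so errors add in squares. An entropy argument then shows that, given the prefix, a typical candidate is emitted about once in expectation.

**PROOF.** *Step 1: hidden voters.* Set $Y_k=(\sigma,k)$. Given $Y_t$ with window $W_t$, draw a site $Z_t$ with that window, with probability $\pi(Z_t)/\pi(W_t)$. Write $Z_t=(\sigma',j)$. If $j=h$, set $\tau=t$. Otherwise set $Y_{t+1}=(\sigma',j+1)$. The windows $W_t=(c_{t-k+1},\dots,c_t)$ describe the walk, which is independent of $\sigma$ given $p$.

From any site, the process stops within $h$ steps with positive probability. Hence $\tau$ has exponential tails, and the expected visit counts are the unique solution of the flow equations. The weights $\pi$ solve these equations: resampling preserves $\pi$, shifting supplies the sites with $j>k$, and the initial distribution supplies those with $j=k$. This gives the occupation identity
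$$\mathbb E\,\#\{t:Y_t=\omega\}=\mathbb E\,\#\{t:Z_t=\omega\}=\pi(\omega).\tag{1}$$

Since $\pi(Y_{t+1})=\pi(Z_t)$, a complete path has probability
$$\pi(Y_k)\prod_{t=k}^\tau\frac{\pi(Z_t)}{\pi(W_t)}=\pi(Z_\tau)\prod_{t=k}^\tau\frac{\pi(Y_t)}{\pi(W_t)}.$$
So the reversed path follows the same rule, with ballots read backwards from position $h$ and with $Y$ and $Z$ exchanged.

*Step 2: drift.* Let $F$ map sites to $\mathbb R$ or to $(\mathbb R^m,\|\cdot\|_\infty)$, and put $V(F)=\sum_\omega\pi(\omega)\mathbb E\|F(\omega)-F(\omega')\|^2$. We claim that
$$\mathbb E\max_{t\le\tau}\Big\|\sum_{i=k}^t\big(F(Z_i)-F(Y_i)\big)\Big\|^2=\begin{cases}O(V(F))&\text{for real }F,\\O(V(F)\log m)&\text{for vector }F.\end{cases}\tag{2}$$

Let $g(W)$ be the weighted mean of $F$ over the sites with window $W$. The terms $F(Z_i)-g(W_i)$ are martingale differences. The terms $F(Y_i)-g(W_i)$ are martingale differences for the reversed path. By (1) and Jensen's inequality, each family has total expected squared norm at most $V(F)$. A forward partial sum of the second family is a difference of two of its reversed partial sums. Doob's inequality now gives the real case.

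For vectors, use also that a martingale in $\ell_q$, $q\ge2$, with differences $d_i$ satisfies $\mathbb E\|\sum d_i\|_q^2\le(q-1)\sum\mathbb E\|d_i\|_q^2$ [13]. For $q=\max(2,\log m)$, the $\ell_q$ and $\ell_\infty$ norms differ by a constant factor. This proves (2).

Take $F=D$, and let $\Xi$ be the largest norm of a partial sum in (2). Each shift adds 1 to every coordinate of $D$. Hence $D_c(Y_t)$ and $D_c(Z_t)$ are both within $\Xi$ of $t-\mathrm{pos}_\sigma(c)$. Since $D_{c_t}(Y_t)=0$, we get $|\mathrm{pos}_\sigma(c_t)-t|\le\Xi$. Averaging $D_c(Z_\tau)$ over $c$ gives $|\tau-h|\le\Xi$. Finally, $\Delta^2\le2m\psi(\Delta)$ gives $V(D)\le2m^2A$. This proves the first assertion.

*Step 3: coverage.* Let $N_c$ count the emissions of $c$ at times $t\ge k$, and consider the smoothed count
$$S_c=\frac1T\sum_{t=k}^\tau\mathbf 1[0\le D_c(Z_t)<T].$$
Put $\Phi(z)=\min(1,z^+/T)$ and $F_c=\Phi\circ D_c$. Telescoping gives
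$$S_c=\Phi(D_c(Z_\tau)+1)-F_c(Y_k)-\sum_{t=k}^\tau\big(F_c(Z_t)-F_c(Y_t)\big).$$
The first term is 1 for all but $m-h+T$ candidates. The second is 0 for all but $k$ candidates.

The coordinates of $D(\omega)$ are distinct integers. So $F_c(\omega)\ne F_c(\omega')$ for at most $T+2\Delta$ candidates, and
$$\sum_c\big(F_c(\omega)-F_c(\omega')\big)^2\le(T+2\Delta)\min(1,\Delta^2/T^2)\le3\psi(\Delta).$$
Thus $\sum_cV(F_c)\le3mA$. By (2) and Cauchy–Schwarz,
$$\sum_c\mathbb E|S_c-1|\le k+T+m-h+O(m\sqrt A).\tag{3}$$

To remove the smoothing, define for each site $(\sigma,j)$
$$\alpha^\sigma_j(p)=\mathbb E\big[\#\{t:Y_t=(\sigma,j)\}\,\mathbf 1[\text{the prefix is }p]\big]/\nu(\sigma).$$
By (1), this is a probability distribution over prefixes. The corresponding distribution for visits of $Z$ to $(\sigma,j)$ is $\alpha^\sigma_{j+1}$; for $j=h$ we take this as a definition. It is the weighted average of the distributions $\alpha$ at the sites sharing the window of $(\sigma,j)$. Writing $H$ for entropy and summing over windows,
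$$\mathbb E_\sigma\sum_{j=k}^h\mathrm{KL}(\alpha^\sigma_j\,\|\,\alpha^\sigma_{j+1})=\mathbb E_\sigma\sum_{j=k}^h\big(H(\alpha^\sigma_{j+1})-H(\alpha^\sigma_j)\big)\le k\log m.$$
Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E_\sigma\sum_j\|\alpha^\sigma_{j+1}-\alpha^\sigma_j\|_1\le\sqrt{2mk\log m}.$$

Consider the vectors $(\mathbb E[N_c;p])_p$ and $(\mathbb E[S_c;p])_p$. A ranking $\sigma$ with $j=\mathrm{pos}_\sigma(c)\in[k,h-T+1]$ contributes $\nu(\sigma)\alpha^\sigma_j$ to the first. It contributes $\nu(\sigma)$ times the average of $\alpha^\sigma_{j+1},\dots,\alpha^\sigma_{j+T}$ to the second. Positions beyond $h$ contribute nothing, and there are at most $k+T$ other positions. Therefore
$$\sum_c\sum_p\big|\mathbb E[N_c-S_c;p]\big|\le T\sqrt{2mk\log m}+2(k+T).$$
Let $G(c\mid p)$ be the expected number of occurrences of $c$ in the whole walk, given $p$. Combining the last bound with (3),
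$$\mathbb E\sum_c|G(c\mid p)-1|=O\big(m\sqrt A+T\sqrt{mk\log m}+m-h\big).\tag{4}$$

*Step 4: sorting.* Since the walk is independent of $\sigma$ given $p$,
$$\mathbb E\sum_c\big|b(c\mid p)-(m-\mathrm{pos}_\sigma(c))\big|\le\mathbb E\sum_{t\le\tau}\min\big(m,|\mathrm{pos}_\sigma(c_t)-t|\big)+m\,\mathbb E\sum_c|G(c\mid p)-1|.$$
The first term on the right is at most $2m^2\,\mathbb E\,\mathrm{dev}$, because $\tau\le m(1+\mathrm{dev})$. Among rankings beginning with $p$, the completion minimizes the $\ell_1$ distance between its Borda scores and $b$. By the triangle inequality, $m^2\,\mathbb E\,\mathrm{err}$ is at most twice the left side. Now apply (4) and the first assertion. □

Since $A$ can be computed from a profile of complete rankings, Theorem 1 gives a rule for choosing the depth: increase $k$ until $A\log m$ is small.

### 3.2.1 Consistency

**THEOREM 2.** *In the spatial model, fix $k$ and let $\gamma=1/(5kd)$.*

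*(a) If $k\ge2d+1$, then with probability $1-o(1)$ over the candidates, every electorate has $A\le m^{-\gamma}$.*

*(b) If $k\ge d+2$ and the electorate is chosen independently of the candidates, then $A\le m^{-\gamma}$ with probability $1-o(1)$.*

*On these events, $\mathbb E\,\mathrm{dev}=O(m^{-\gamma/3})$ and $\mathbb E\,\mathrm{err}=O(1/\log m)$.*

The last sentence follows from Theorem 1, and its $1/\log m$ comes only from the untrained tail of the ballot. For the rest, we show that at order $d+2$ every voter has few nearly flat windows. At order $2d+1$, no voter has a window flat enough to be shared with a distant voter.

Write $f\lesssim g$ for $f\le(\log m)^{O(1)}g$. Constants may depend on $d$, $K$, $\mu$ and, when it is fixed, $k$.

Let $n(B)$ count the candidates in a set $B$. The relative Vapnik–Chervonenkis inequalities [2] give an event $\mathcal E$, of probability at least $1-1/m$, on which
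$$n(B)\le2m\mu(B)+O(\log m),\qquad m\mu(B)\le2n(B)+O(\log m)$$
for every intersection $B$ of at most four balls, ball complements and half-spaces, open or closed.

Consider a window of voter $x$ whose last candidate is at distance $R$. Its *scale* $r\le1$ is the least power of two that is at least $\max(R,m^{-1/d})$. Put
$$\delta=\frac1{mr^d}\le1,\qquad \eta=\delta r\in[m^{-1},m^{-1/d}].$$
Its *flatness* $s\le2$ is the width of the thinnest slab containing it, divided by $r$. Its *reach* is $\rho=\min(1,\eta/s)\ge\eta/2$.

**LEMMA 1.** *On $\mathcal E$, the following hold for all $x,x'\in K$ and all windows of length $O(\log m)$ ending by position $h$.*

*(i) For every $c$, $|\mathrm{pos}_x(c)-\mathrm{pos}_{x'}(c)|\lesssim1+m|x-x'|$.*

*(ii) Within a window of $x$ of scale $r$, the squared distances from $x$ differ by $\lesssim\delta r^2$.*

*(iii) Suppose $x\neq x'$ share a window, and $x$ gives it the smaller scale $r$. Then it lies in a slab orthogonal to $x-x'$ of width $\lesssim\delta r^2/|x-x'|$. In particular, $|x-x'|\lesssim\rho$, its reach for $x$.*

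**PROOF.** (i) If the voters compare $a$ and $c$ differently, then $\big||a-x|-|c-x|\big|\le2|x-x'|$. This shell has mass $O(|x-x'|)$.

(ii) If $R<m^{-1/d}$, then $\delta\ge2^{-d}$ and there is nothing to prove. Otherwise $R\ge r/2$. Let $\varphi(R)$ be the measure of the unit vectors $u$ with $x+Ru\in K$. By convexity, $\varphi$ is nonincreasing. At least $m/\log m$ candidates are at distance $R$ or more, and that region has mass $O(\varphi(R))$. So $\varphi(R)\gtrsim1$.

Let $R_0$ be the distance to the window's first candidate. The open shell between $R_0$ and $R$ contains $O(\log m)$ candidates and has mass $\Omega(\varphi(R)(R^d-R_0^d))$. Hence $R^{d-2}(R^2-R_0^2)\le R^d-R_0^d\lesssim1/m$.

(iii) The function $|a-x|^2-|a-x'|^2$ is affine in $a$, with gradient $2(x'-x)$. Apply (ii) to both voters, noting that $\delta r^2=1/(mr^{d-2})$ is nonincreasing in $r$. □

The next lemma accounts for slabs that are nearly tangent to a shell, which matter in the plane.

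**LEMMA 2.** *Let $S=\{a:R^2-\theta\le|a|^2\le R^2\}$ with $1/3\le R\le2$, and let $0<s\le2$. For each power of two $\ell\in[\sqrt s,2]$, there are $O(\ell^{d+1}s^{-d})$ slabs, each meeting $S$ in volume $O(\theta s\ell^{d-3})$, such that every subset of $S$ of width at most $s$ lies in a slab from one of these families. If the direction of the width is prescribed, $O(\ell^2/s)$ slabs per family suffice.*

**PROOF.** The claim is immediate when $s$ is bounded below, so let $s$ be small. The subset lies in $\{|\langle a,u\rangle-y_0|\le s\}$ for a unit vector $u$ and some $y_0\in[0,R]$. Choose the least $\ell$ with $\ell^2\ge\max(R-y_0,s)$.

Each point of the subset has a component orthogonal to $u$ of length $O(\ell)$. Moving $u$ on the unit sphere by $s/\ell$ therefore changes $\langle a,u\rangle$ by $O(s+s^2/\ell^2)=O(s)$. So slabs of width $O(s)$ with $O((\ell/s)^{d-1})$ directions and $O(\ell^2/s)$ offsets suffice.

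The section of $S$ at height $y$ has volume $O(\theta(R^2-y^2)^{(d-3)/2})$. Integrating over $|y-y_0|=O(s)$ gives $O(\theta s\ell^{d-3})$. For $d=2$, this uses that either $R-y=\Omega(\ell^2)$ throughout, or $\ell^2=O(s)$ and the integral is $O(\theta\sqrt s)$. □

**PROOF OF THEOREM 2.** *Counting flat windows.* Fix $x$ and $r$. Centre at $x$ and measure lengths in units of $r$, so that the expected number of candidates per unit volume is $O(1/\delta)$.

By Lemma 1(ii), we can fix $O(1/\delta)$ shells as in Lemma 2, with $\theta\lesssim\delta$, that have the following property on $\mathcal E$. Every window of scale $r$, of every voter within original distance $m^{-2}$ of $x$, lies in one of them. (At the smallest scale, one ball suffices.) The expected number of $k$-sets of candidates lying in one of these shells and in one of its slabs is
$$M\lesssim\frac1\delta\sum_\ell\ell^{d+1}s^{-d}(s\ell^{d-3})^k\lesssim\frac{s^{3/2}}\delta.\tag{5}$$
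Here we used $k\ge d+2$. For $d\ge3$, each summand is $O(s^2)$. For $d=2$, it is $s^{k-2}\ell^{3-k}\le s^{(k-1)/2}$.

Disjoint sets of candidates are independent. So the probability that there are $n$ disjoint such sets is at most $M^n/n!$, which is at most $e^{-n}$ for $n\ge e^2M$. Any $b$ windows of one ballot include at least $b/k$ disjoint ones. Take a union bound over an $m^{-2}$-net of $K$ and over dyadic $r$ and $s$. With probability $1-o(1)$, for every voter, every $r$ and every $s\ge1/m$,
$$\#\{\text{windows of scale }r\text{ and flatness}\le s\}\lesssim s^{3/2}/\delta+1.\tag{6}$$

*Reduction to the largest reach.* Let $\rho^*(x)$ be the largest reach of a window of $x$. Suppose two sites share a window, with reaches $\rho$ and $\rho'$. Apply Lemma 1(i) to each candidate, including the last one in the window, and then Lemma 1(iii). This gives $\Delta\lesssim m\max(\rho,\rho')$, so $\psi(\Delta)\lesssim\psi(m\rho)+\psi(m\rho')$. Both sites in the definition of $A$ have marginal $\pi$. It therefore suffices to bound the sum of $\psi(m\rho)$ over the windows of a ballot.

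Group these windows by scale and by reach in $[\rho,2\rho)$, with $\rho\ge\eta/4$ dyadic. By (6), a group has $\lesssim(\eta/\rho)^{3/2}/\delta+1$ members. Since $\psi(z)\le z^{1+1/d}T^{-1/d}$ and $1+1/d\le3/2$, the first term contributes
$$\lesssim(m\eta)^{1+1/d}T^{-1/d}/\delta=m\,r^{1/d}T^{-1/d}.$$
The second contributes $\lesssim m\rho^*(x)$. There are $O(\log^2m)$ groups. Hence, simultaneously for all electorates,
$$A\lesssim m^{-1/(4d)}+\mathbb E_{x\sim\nu}\,\rho^*(x).\tag{7}$$

*Part (b).* Note that $\eta^{3/2}/\delta=r\sqrt\eta\le m^{-1/(2d)}$. For fixed $x$, (5) therefore gives
$$\Pr(\mathcal E,\ \rho^*(x)\ge\rho)\lesssim m^{-1/(2d)}\rho^{-3/2}.$$
Taking $\rho=m^{-1/(5d)}$ yields $\mathbb E[\rho^*(x)\mathbf 1_{\mathcal E}]\lesssim m^{-1/(5d)}$. Integrate over $\nu$, and apply Markov's inequality and (7).

*Part (a).* Let $\varepsilon=1/(4kd)$. By (7), it suffices to show that with probability $1-o(1)$, no window of any voter has reach $m^{-\varepsilon}$ or more.

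Suppose, on $\mathcal E$, that such a window has scale $r$, and again use $r$ as the unit of length. Put $s=\eta m^\varepsilon$ and $\theta=\min(1,\delta m^\varepsilon)$, so that $s\le\theta$. The window lies in a slab of width $s$, and its squared distances from the voter vary by at most $\theta$.

Let $u$ be the slab's unit normal, and let $z$ be the projection of the voter onto its midplane. The voter is within distance 1 of $z$. So for some $q\ge0$, the window lies in the *ring*
$$\{a:\ |\langle a-z,u\rangle|\le O(s),\ \ \big||a-z|^2-q\big|\le O(\theta)\}.$$
Let $\ell=O(1)$ be the least power of two with $\ell^2\ge\max(q,\theta)$. The ring has radius $O(\ell)$ and volume $O(s\theta\ell^{d-3})$.

The following roundings change only the constants in its definition:

- $u$ to precision $s/\ell$;
- $z$ to precision $s$ along the rounded normal, and $\theta/\ell$ orthogonally to it;
- $q$ to precision $\theta$.

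Since $z$ ranges over a ball of radius $O(1/r)$, the number of rounded rings is
$$O\Big((\ell/s)^{d-1}\cdot\frac1{rs}\cdot\Big(\frac\ell{r\theta}\Big)^{d-1}\cdot\frac{\ell^2}\theta\Big)=O\big(\ell^{2d}(s\theta r)^{-d}\big).$$
The expected number of $k$-sets lying in one of them is
$$O\big(\ell^{2d}(s\theta r)^{-d}(s\theta\ell^{d-3}/\delta)^k\big)=O\big(m^{2k\varepsilon}\,\eta^{k-2d}\,\ell^{2d+k(d-3)}\big).$$

Now use $k\ge2d+1$. For $d\ge3$, the product of the last two factors is $O(\eta)=O(m^{-1/d})$. For $d=2$, it is $(\eta/\ell)^{k-4}$, and $\eta/\ell\le r\sqrt\delta=m^{-1/2}$. In both cases the expectation is $O(m^{-1/(2d)})$. Summing over $r$ and $\ell$ completes the proof. □

### 3.2.2 Shallower Trees

Since $d\ge2$, the two parts of the next theorem together cover every order $k\le2d$.

**THEOREM 3.** *In the spatial model, fix $k$ and let $m$ be large.*

*(a) Let $k\le d$, and let $\nu$ have a fixed bounded density on $K$. For every $\xi>0$ there is $\kappa>0$ such that $\mathrm{dev}>\kappa$ with probability at least $1-\xi$ over the candidates, the voter and the walk.*

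*(b) Let $3\le k\le2d$. There is $\kappa>0$ such that, with probability at least $\kappa$ over the candidates, some electorate of two equally weighted voters has $\Pr(\mathrm{dev}\ge\kappa)\ge1/2$.*

In (a), the next candidate is too spread out to stay on course. In (b), we find $2d$ candidates near a sphere of dimension $d-2$, and place two voters on its axis.

**PROOF.** (a) Consider a site with $j<h$, its voter $x$, and the $k+1$ candidates $a_0,\dots,a_k$ formed by its window and the next entry. Call the site *regular* if their squared distances from $x$ differ by at most $M/m$, and the vectors $a_i-a_0$ span a parallelepiped of $k$-volume at least $v$.

Each voter has at most $km/M$ sites violating the first condition, since the spans of squared distances sum to at most $k$. For the second condition, note that for fixed $x$ the squared distance and direction of a candidate have a bounded joint density. So the expected number of $(k+1)$-sets satisfying the first condition but not the second is
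$$O\big(m^{k+1}(M/m)^k\big)\,\big(f(v)+o(1)\big).$$
Here $f(v)$ is the probability that $k+1$ uniform points, on a sphere whose squared radius is uniform in $[0,1]$, span volume at most $v$. These points are almost surely affinely independent, so $f(v)\to0$ as $v\to0$. Choose $M$ and then $v$ so that the irregular sites have expected total weight at most $\xi m/4$.

For given $a_0,\dots,a_k$, the first condition confines $x$ to $k$ slabs. Under the second condition, their intersection with $K$ has volume $O((M/m)^k/v)$. So the regular sites with any one tuple have total weight at most $Qm^{-k}$, for a constant $Q$.

Call the step from $t$ to $t+1$ *accurate* if $|\mathrm{pos}_\sigma(c_{t+1})-(t+1)|\le\kappa m$. Given the candidates, $\sigma$ and the past, the probability that $Z_t$ is regular and the step is accurate is at most $(2\kappa m+1)Qm^{-k}/\pi(W_t)$. By (1), $\mathbb E\sum_t1/\pi(W_t)\le m^k$.

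The expected number of accurate steps is thus at most $(2\kappa m+1)Q+\xi m/4$, which is at most $\xi m/2$ for small $\kappa$. But $\mathrm{dev}\le\kappa\le1/4$ requires at least $m/2$ accurate steps. Markov's inequality proves (a).

(b) *A shared block.* Rescale by a constant so that $K$ contains the ball of radius 4 about the origin, and this ball has mass at most $1/4$. Take $2d$ reference points on the unit sphere of a hyperplane through the origin. For $d\ge3$, choose them so that any $d$ are affinely independent. For $d=2$, use $e,-e,e,-e$.

Split the candidates into $2d$ groups of nearly equal size. A *configuration* $(a_1,\dots,a_d,b_1,\dots,b_d)$ takes one candidate from each group. The $a_i$ determine a hyperplane with unit normal $u$, and a sphere within it with centre $z$ and squared radius $q$. For a small constant $\varepsilon$, call the configuration *valid* if each point lies in a small fixed ball about its reference point and, for every $i$,
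$$|\langle b_i-z,u\rangle|\le\frac\varepsilon m,\qquad \frac{6i\varepsilon}m\le|b_i-z|^2-q\le\frac{(6i+1)\varepsilon}m.$$
Choose the balls for the $a_i$ much smaller than those for the $b_i$. Given the $a_i$, each $b_i$ then has an admissible region of volume $\Theta(m^{-2})$. So the number $N$ of valid configurations has $\mathbb EN=\Theta(1)$.

We also have $\mathbb EN^2=O(1)$. To see this, condition on one valid configuration and count the others.

- For $d\ge3$, the sphere through any $d$ points of a configuration depends smoothly on them. Validity therefore puts the other $d$ points within $O(1/m)$ of that sphere. A configuration sharing $i$ candidates with the first is valid with probability $O(m^{-2\min(d,2d-i)})$, and there are $O(m^{2d-i})$ of them.
- For $d=2$, validity forces $|a_i-b_i|=O(1/m)$ for $i=1,2$. For each $i$, independently, the conditional expected number of such pairs is $O(1)$.

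Given a valid configuration, place voters at $x_\pm=z\pm u$. Each is equidistant from the $a_i$, and
$$\frac{(6i-2)\varepsilon}m\le|b_i-x_\pm|^2-|a_1-x_\pm|^2\le\frac{(6i+3)\varepsilon}m.$$
Shift both voters by the same generic vector orthogonal to $u$, of length $m^{-3}$. They now rank the $2d$ candidates in the same strict order. The other candidates are independent of the configuration, so the probability that one interrupts this block for either voter is $O(\varepsilon)\le1/4$.

*No other shared window.* We exclude two further events, each of conditional probability $o(1)$.

First, on $\mathcal E$, a shared window that meets the block but is not contained in it requires another candidate whose squared distances from both voters match the block's to within $\lesssim1/m$. The two spheres meet transversally, so such a candidate exists with probability $\lesssim m\cdot m^{-2}$.

Second, on $\mathcal E$, a shared window disjoint from the block lies, at its smaller scale, in one of the shells used for (5). By Lemma 1(iii), it also lies in a slab of prescribed direction and relative width $s\lesssim\eta$. By Lemma 2, the expected number of triples of other candidates in such a shell and slab is
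$$\lesssim\sum_{r,\ell}\frac1\delta\cdot\frac{\ell^2}s(s\ell^{d-3})^3\lesssim\sum_r\frac{\eta^{3/2}}\delta\lesssim m^{-1/(2d)}.$$

Let $N'\le N$ count the valid configurations avoiding all three events. Then $\mathbb EN'\ge\mathbb EN/2$, and so $\Pr(N'>0)\ge(\mathbb EN')^2/\mathbb EN^2=\Omega(1)$.

*The walk fails.* Suppose $N'>0$ and $\mathcal E$ holds. The walk from $x_+$ follows that voter to the end of the block, which is at position $\Omega(m)$. With probability $1/2$, it then follows $x_-$ to position $h$. The favourite candidate of $x_+$ is at distance about 2 from $x_-$, while the block is at distance about $\sqrt2$. So $x_-$ ranks this candidate after the block, and before position $h$ by the choice of the ball. The walk therefore emits it $\Omega(m)$ places late. The same argument applies with the voters exchanged. □

In the plane, then, order 5 is necessary and sufficient for the chain to handle all electorates. For electorates independent of the candidates, order 4 suffices and order 2 does not. These are asymptotic statements, and they give no numerical guarantee for small elections such as the 15-candidate simulation of [4].

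## 4. EVALUATION

We now assess the tree analytically as a social choice system. In the simulation of [4], the length of a ballot depends on the voter's location. Because Theorem 2(a) holds for all electorates at once, it permits even adversarial truncation.

**COROLLARY.** *In the spatial model, fix $k\ge2d+1$. With probability $1-o(1)$, the following holds for every finite profile and every $\beta>0$. Suppose all voters rank at least $k$ candidates, and among those with any given top-$k$ prefix, a fraction at least $\beta$ rank at least $h$. If the tree is trained on these long ballots, its completions have average error $O(1/(\beta\log m))$ over all voters.*

**PROOF.** Theorem 2(a) bounds the average error over the training voters. Each prefix is at most $1/\beta$ times as frequent in the whole profile as in the training profile. Taking $R_0=0$ in the proof of Lemma 1(ii) shows that every voter is within distance $\lesssim m^{-1/d}$ of their favourite candidate. By Lemma 1(i), the errors of two voters with the same prefix therefore differ by $\lesssim m^{-1/d}$. □

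The same bound follows for the error in normalized Borda scores, averaged over candidates, and for the error in pairwise vote shares, averaged over pairs.

The procedure of [4] removes candidates already ranked and renormalizes. It then either samples or takes the most probable successor. Greedy choices do not enjoy the cancellation in Theorem 1, but a longer context makes it unnecessary.

**THEOREM 4.** *In the spatial model, there is a constant $B$ such that the following holds with probability $1-o(1)$, for every electorate and every $k$ with $(\log m)^B\le k<h$. Start from the top-$k$ prefix of any voter in $K$, provided it occurs in training. Then every path of positive-probability transitions has no repeated candidate, stops at time $h$, and has $\mathrm{dev}\le1/\log m$. In particular, this holds for the sampled and greedy completions of the unsmoothed restricted tree.*

**PROOF.** Work on $\mathcal E$; implied constants are independent of $k$. Let $k_1$ be a sufficiently large constant multiple of $\log m$, rounded up. By Lemmas 1(ii) and 2, a $k_1$-window of flatness at most $s$ lies in the intersection of a shell and a slab, of mass $\lesssim\sqrt s/m$. For $s$ a sufficiently small inverse power of $\log m$, such a set holds fewer than $k_1$ candidates. So every $k_1$-window has flatness $\gtrsim1$. By Lemma 1(iii), two voters sharing one, at smaller scale $r$, satisfy
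$$|x-x'|\lesssim\eta.\tag{8}$$

Suppose $x$ and $x'$ share a $k$-window $(a_1,\dots,a_k)$, and some candidate precedes it for $x$ but follows it for $x'$. The triangle inequality gives $|a_k-x|-|a_1-x|\le2|x-x'|$. Apply (8) to the last $k_1$ entries. The whole window then lies in a shell of radius $\lesssim r$ and thickness $\lesssim\eta$, which has mass $\lesssim1/m$. Hence $k\lesssim1$, which is false for large $B$.

So voters who share a $k$-window have the same set of candidates before it. By induction, $\{c_1,\dots,c_t\}$ is the top-$t$ set of every voter with window $W_t$. No repetition is ever proposed, so the restriction removes nothing, and the path stops exactly at $h$.

Let $x_t$ be a voter with window $W_t$, with $x_k$ the true voter. For $t\le t'\le\min(h,t+k/2)$, the voters $x_t$ and $x_{t'}$ share the last $k_1$ entries of $W_t$, ending at position $t$. For both, its scale satisfies $mr^d=\Omega(t)$. By (8),
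$$|x_t-x_{t'}|\lesssim m^{-1/d}t^{1/d-1}.$$
Summing over $t$ in steps of $\lfloor k/2\rfloor$ gives $|x_t-x_k|\lesssim1/k$ throughout. Lemma 1(i) now gives $\mathrm{dev}\lesssim1/k$, which is at most $1/\log m$ for large $B$. □

The candidates not emitted are the bottom $m-h$ of $x_h$. Appending them in any order therefore places *every* candidate within $O(m/\log m)$ of its true position. If all ballots are completed in this way, the imputed Borda winner has true normalized score within $O(1/\log m)$ of the best.

## 5. CONCLUSION AND FUTURE WORK

This paper established the geometric premise of Markov tree imputation for random candidates in a convex body of dimension $d\ge2$. A chain of fixed order tracks the voters of every electorate exactly when that order is at least $2d+1$, and its expected scores then give asymptotically correct rankings.

Three questions remain open. The first is whether order $d+1$ suffices for electorates independent of the candidates. The second is the least depth at which the self-avoiding procedure succeeds. The third is how the thresholds change when voters report distances with noise. Theorem 1 still applies in that setting, so upper bounds there require only an estimate of the ambiguity.
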